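# A short proof of a corrected multiplier rule for multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the first-order necessary condition of Khanh and Tung (2015) for multiobjective fractional programs on normed spaces. The numerators and denominators have bounded approximations, and the constraint map has an asymptotically pointwise compact, possibly unbounded, approximation. As printed, the condition is false, even for continuous data of one variable. We give a short proof of a corrected form. Under the original hypotheses, the multiplier inequality holds once pointwise limits and recession operators of the constraint approximation are admitted. Complementary slackness holds if the constraint map is also cone-upper semicontinuous along the direction considered. Examples show that none of these changes can be omitted. The same tools give sufficient conditions on finite-dimensional domains, and second-order conditions for bounded approximations and 2-calm denominators (with a polyhedral ordering cone for necessity).

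**Keywords** Multiobjective fractional programming · Approximations · Weak solutions · Firm solutions · Recession operators

**Mathematics Subject Classification** 90C32 · 90C29 · 90C46

## 1 Introduction

Optimality conditions for fractional programs have a long history, see, e.g., Dinkelbach (1967) and Schaible (1995). For nonsmooth data, the approximations of Jourani and Thibault (1993) are convenient generalized derivatives, since they may exist even at points of discontinuity. Khanh and Tuan (2008, 2009, 2011) applied them to vector optimization. Khanh and Tung (2015), cited below as KT, carried this theory over to multiobjective fractional programming.

We regard Theorem 4.1 of KT, the first-order necessary condition, as the main theorem of that paper, whose other five theorems are deduced from results of Khanh and Tuan. Its proof uses calculus rules for approximations, a compactness result for sums and products of sets of operators, and a multiplier lemma based on weak feasible directions. The closest earlier result is Theorem 3.1 of Khanh and Tuan (2009), for which we rely on the description in KT. It requires the approximation of the constraint map to be bounded, and KT aim to remove this requirement.

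However, Theorem 4.1 of KT is false as printed, so no proof of its literal statement exists. We correct it, still allowing unbounded approximations, and show by examples that each correction is needed. After two short preliminary observations, the proof consists of one inequality, (4) below. Rescaled, it gives the multiplier rule. Unscaled, it gives complementary slackness. No compactness calculus or cone of feasible directions is needed. The only outside results used are the separation theorem and the theorems of Tychonoff and Banach–Alaoglu.

The ingredients have precedents. Replacing a ratio by a linear combination of its numerator and denominator is the classical parametric device (Dinkelbach 1967). Normalizing unbounded operators comes from the work of Khanh and Tuan, and KT apply it to the objective. Recession matrices appear in the multiplier rule of Luc (2002). Taking limits of normalized multipliers along a ray is also known; see Ivanov (2024) for differentiable data.

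Section 2 fixes notation, and Sect. 3 contains the two observations. The main theorem and the counterexamples are in Sect. 4. Section 5, which the main theorem does not use, treats second-order conditions.

## 2 Preliminaries

Let $X,Y$ be normed spaces, and let $C\subseteq\mathbb R^m$ and $K\subseteq Y$ be proper closed convex cones with nonempty interior. Their positive polar cones are $C^*$ and $K^*$. The problem is

$$\min\ \varphi(x):=\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\right)\quad\text{s.t.}\quad h(x)\in-K,\tag{P}$$

where $f_i,g_i:X\to\mathbb R$, $h:X\to Y$, and each $g_i$ is continuous and never zero. Fix $x_0\in S:=h^{-1}(-K)$. For a map $F$ on $X$, put $\Delta F(x):=F(x)-F(x_0)$. We write $t_n\downarrow0$ for positive numbers tending to zero, and keep the index $n$ for nets and subnets.

**Definition 2.1** The point $x_0$ is a *local weak solution* of (P) if $\Delta\varphi(x)\notin-\operatorname{int}C$ for all $x\in S$ near $x_0$. It is a *local firm solution of order $k$* if, for some $\gamma>0$, $\operatorname{dist}(\Delta\varphi(x),-C)\ge\gamma\|x-x_0\|^k$ for all $x\in S$ near $x_0$.

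**Definition 2.2** A set $A_F$ of continuous linear maps is a *first-order approximation* of $F$ at $x_0$ if

$$\Delta F(x_0+z)\in A_Fz+o(\|z\|).$$

If, moreover, $B_F$ is a set of continuous bilinear maps with

$$\Delta F(x_0+z)\in A_Fz+B_F(z,z)+o(\|z\|^2),$$

then $(A_F,B_F)$ is a *second-order approximation*. All approximations below are taken at $x_0$.

**Definition 2.3** A set $A$ of continuous linear (or bilinear) maps is *asymptotically p-compact* if the following hold, with limits of the same kind:

(a) every bounded net in $A$ has a pointwise convergent subnet;

(b) for every net $M_n\in A$ with $\|M_n\|\to\infty$, a subnet of $M_n/\|M_n\|$ converges pointwise to a nonzero map.

Let $\text{p-cl}\,A$ be the pointwise closure of $A$. Let $\text{p-}A_\infty$ be the set of pointwise limits of nets $t_nM_n$ with $t_n\downarrow0$ and $M_n\in A$. We put

$$\widehat A:=\text{p-cl}\,A\cup(\text{p-}A_\infty\setminus\{0\}).$$

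For bounded $A$, this is just $\text{p-cl}\,A$. Between finite-dimensional spaces, every set of linear maps is asymptotically p-compact. By Tychonoff's theorem, so is every bounded set of linear or bilinear maps with values in $\mathbb R^m$.

Fix $e\in\operatorname{int}K$ and set

$$\Lambda:=\{d^*\in K^*\mid\langle d^*,e\rangle=1\}.$$

If $K$ contains the ball of center $y$ and radius $\rho$, then $\langle d^*,y\rangle\ge\rho\|d^*\|$ for all $d^*\in K^*$. Hence nonzero elements of $K^*$ are positive on $\operatorname{int}K$, and $\Lambda$ is bounded. By the Banach–Alaoglu theorem, $\Lambda$ is weak\* compact. Separating a point from the open convex set $-\operatorname{int}K$ gives

$$y\notin-\operatorname{int}K\ \Longrightarrow\ \langle d^*,y\rangle\ge0\ \text{ for some }d^*\in\Lambda.\tag{1}$$

The same facts hold for $C$.

## 3 Two properties of approximations

**Proposition 3.1** *Let $A$ be an asymptotically p-compact first-order approximation of $F$. Let $x_n=x_0+t_nu_n$ be a net with $t_n\downarrow0$ and $u_n\to u$. Then, along a subnet, $\Delta F(x_n)/s_n\to Qu$ for some $s_n>0$ and $Q\in\widehat A$. If $A$ is bounded, one can take $s_n=t_n$.*

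*Proof* Write $\Delta F(x_n)=t_nQ_nu_n+o(t_n)$ with $Q_n\in A$. If $(Q_n)$ has a bounded subnet, use Definition 2.3(a) and $s_n=t_n$. Otherwise $\|Q_n\|\to\infty$, and we use (b) and $s_n=t_n\|Q_n\|$. In both cases, the operators $t_nQ_n/s_n$ are uniformly bounded and converge pointwise to some $Q\in\widehat A$. So their values at $u_n$ tend to $Qu$, while $o(t_n)/s_n\to0$. □

Given approximations of $f_i$ and $g_i$, define

$$A_\varphi:=\prod_{i=1}^m\frac{g_i(x_0)A_{f_i}-f_i(x_0)A_{g_i}}{g_i(x_0)^2},$$

and define $B_\varphi$ by the same formula with $B$ in place of $A$. We call $g_i$ *2-calm* if $\Delta g_i(x)=O(\|x-x_0\|^2)$.

**Proposition 3.2** *If all $A_{f_i},A_{g_i}$ are bounded first-order approximations, then $A_\varphi$ is a bounded first-order approximation of $\varphi$. If, in addition, $(A_{f_i},B_{f_i})$ and $(A_{g_i},B_{g_i})$ are second-order approximations and all $g_i$ are 2-calm, then $(A_\varphi,B_\varphi)$ is a second-order approximation of $\varphi$.*

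*Proof* Put $\psi_i:=(g_i(x_0)f_i-f_i(x_0)g_i)/g_i(x_0)^2$. By linearity, the stated sets are approximations of $\psi=(\psi_1,\dots,\psi_m)$. In particular, $\Delta\psi(x)=O(\|x-x_0\|)$. Moreover,

$$\Delta\varphi_i(x)-\Delta\psi_i(x)=-\Delta\psi_i(x)\,\frac{\Delta g_i(x)}{g_i(x)}.$$

The right side is $o(\|x-x_0\|)$, and it is $O(\|x-x_0\|^3)$ when $g_i$ is 2-calm. □

## 4 First-order optimality conditions

In this section, we assume that

**(H)** $A_{f_i}$ and $A_{g_i}$ are bounded first-order approximations of $f_i$ and $g_i$, and $A_h$ is an asymptotically p-compact first-order approximation of $h$.

These are the hypotheses of Theorem 4.1 of KT, since bounded subsets of $X^*$ are automatically asymptotically p-compact. That theorem asserts the following. If $x_0$ is a local weak solution and $u\in X$, then there are $P\in\text{p-cl}\,A_\varphi$, $Q\in\operatorname{cl}A_h$ and $(c^*,d^*)\in(C^*\times K^*)\setminus\{(0,0)\}$ with

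$$\langle c^*,Pu\rangle+\langle d^*,Qu\rangle\ge0,\tag{2}$$

$$\langle d^*,h(x_0)\rangle=0.\tag{3}$$

It adds that $c^*\ne0$ if $0\in\operatorname{int}(Qu+h(x_0)+K)$ for all $Q\in A_h$. (KT let $P$ range over $\widehat A_\varphi$, which equals $\text{p-cl}\,A_\varphi$ here.)

The corrected statement lets $Q$ range over $\widehat A_h$. For (3), it uses $K$-upper semicontinuity along $u$:

**(U)** for every $\varepsilon>0$, one has $\Delta h(x_0+tu)\in\varepsilon e-K$ for all small $t>0$.

Condition (U) holds whenever $h(x_0+tu)\to h(x_0)$ as $t\downarrow0$, and hence whenever $A_h$ is bounded. With $K=\mathbb R_+$, it also holds for the infinitely discontinuous function of Example 2.1 of KT.

**Theorem 4.1** (Necessary condition) *Assume* (H). *Let $x_0$ be a local weak solution of* (P), *and let $u\in X$. Then there are $P\in\text{p-cl}\,A_\varphi$, $Q\in\widehat A_h$ and $(c^*,d^*)\in(C^*\times K^*)\setminus\{(0,0)\}$ such that:*

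(i) *inequality* (2) *holds;*

(ii) *equality* (3) *holds if* (U) *holds;*

(iii) *$c^*\ne0$ if* (3) *holds and $0\in\operatorname{int}(Q'u+h(x_0)+K)$ for all $Q'\in\widehat A_h$.*

*Proof* Let $x_n:=x_0+u/n$. By Propositions 3.1 and 3.2, along a subnet,

$$n\,\Delta\varphi(x_n)\to Pu,\qquad\Delta h(x_n)/s_n\to Qu,$$

with $P\in\text{p-cl}\,A_\varphi$, $Q\in\widehat A_h$ and $s_n>0$. If $Pu\notin-\operatorname{int}C$, separation gives a nonzero $c^*\in C^*$ with $\langle c^*,Pu\rangle\ge0$, and all assertions hold with $d^*=0$.

Otherwise, $\Delta\varphi(x_n)\in-\operatorname{int}C$ eventually, so $x_n$ is eventually infeasible. By (1), there are $d_n^*\in\Lambda$ with $\langle d_n^*,h(x_n)\rangle\ge0$. Since $h(x_0)\in-K$,

$$0\le-\langle d_n^*,h(x_0)\rangle\le\langle d_n^*,\Delta h(x_n)\rangle.\tag{4}$$

Pass to a subnet on which $d_n^*$ converges weak\* to some $d^*\in\Lambda$, and take $c^*=0$.

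Divide (4) by $s_n$ and pass to the limit in its last term. As $\Lambda$ is bounded, we get $\langle d^*,Qu\rangle\ge0$, which is (i).

Under (U), the last term of (4) is eventually at most any given $\varepsilon>0$. This gives (ii).

Finally, (3) implies $\langle d^*,Qu+h(x_0)\rangle\ge0$, so $Qu+h(x_0)\notin-\operatorname{int}K$. The hypothesis of (iii) therefore excludes the present case. □

*Remark 4.1* If $A_h$ is bounded, then (U) is automatic and $\widehat A_h=\text{p-cl}\,A_h$. We then obtain the whole statement of KT, with $Q$ ranging over $\text{p-cl}\,A_h$ in both of its parts.

The proof also applies to any objective $F$ with values in a normed space and an asymptotically p-compact approximation $A_F$. One replaces $n\,\Delta\varphi(x_n)$ by the quotient from Proposition 3.1 and obtains $P\in\widehat A_F$. This corrects Lemma 4.1 of KT in the same way.

Each of the next three examples satisfies (H) and refutes the printed theorem. In all of them, $m=1$, $C=\mathbb R_+$, $g\equiv1$, $A_g=\{0\}$, $x_0=0$ and $S=\{0\}$, so $x_0$ is a solution. The function $f$ is linear, $A_f=\{f\}$ and $f(u)=-1$. Thus (2) reads

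$$\langle d^*,Qu\rangle\ge c^*.\tag{5}$$

*Example 4.1* (Recession operators are needed) Let $X=\mathbb R$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $f(x)=-x$, $u=1$, and

$$h(x)=(x^2,-\sqrt[3]{x}),\qquad A_h=\{(-s,-1/s)\mid s>0\}.$$

For $x\ne0$, the choice $s=|x|^{2/3}$ gives

$$h(x)-(-s,-1/s)\,x=(x^2+x|x|^{2/3},0)=o(|x|).$$

So $A_h$ is an approximation of the continuous map $h$. It is closed and lies in $-\operatorname{int}K$. Hence (5) fails for all $Q\in\operatorname{cl}A_h$ and all nonzero $(c^*,d^*)\in C^*\times K^*$.

Theorem 4.1 is satisfied by the recession operator $Q=(0,-1)$, with $d^*=(1,0)$ and $c^*=0$. In fact, $\widehat A_h\subseteq-K$ forces $c^*=0$, although $0\in\operatorname{int}(Qu+h(0)+K)$ for every $Q\in A_h$. So $\widehat A_h$ cannot be replaced by $A_h$ in (iii) either.

*Example 4.2* (Condition (U) cannot be dropped) Let $X=Y=\mathbb R$, $K=\mathbb R_+$, $f(x)=-x$ and $u=1$. Put $h(0)=-1$ and $h(x)=1$ for $x\ne0$. Since $\Delta h(x)=(2/x)x$ for $x\neq0$, the set $A_h=\mathbb R$ is an approximation. Now (3) forces $d^*=0$, and then (5) forces $c^*=0$, whatever $Q$ is.

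*Example 4.3* (Pointwise limits are needed) Let $X=\ell^2$ with its standard basis $(e_j)$, $Y=\mathbb R$, $K=\mathbb R_+$, $f(x)=-\langle e_1,x\rangle$, $u=e_1$, and

$$h(x)=\|x\|^2,\qquad A_h=\{Q_j:=\langle e_j-e_1/j,\cdot\rangle\mid j\ge2\}.$$

For each $x$ we have $Q_jx\to0$, so some $j$ satisfies $|Q_jx|\le\|x\|^2$. Thus $A_h$ is a bounded approximation. It is norm closed, because its elements are at mutual distance at least $\sqrt2$. As $Q_ju=-1/j<0$, (5) fails on $\operatorname{cl}A_h$ for all nonzero multipliers.

These examples locate two gaps in the proof of Lemma 4.1 of KT. First, the inclusion $h(x_0)+A_hu\subseteq-\operatorname{int}K$ does not give a positive distance from the boundary of $-K$. Second, separation from $-\operatorname{int}(K+h(x_0))$ does not give (3), because $K+h(x_0)$ need not be a cone.

The application in Example 4.1 of KT survives the correction. There $A_\varphi=[-2,-1]$ and $\widehat A_h=(-\infty,0)$, so (2) fails for $u=1$ and the candidate point is rejected.

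We turn to sufficiency. Suppose that $X$ is finite dimensional and $x_0$ is not a local firm solution of order $k$. By Definition 2.1 and compactness of the unit sphere, there are $x_n\in S\setminus\{x_0\}$ with

$$x_n\to x_0,\qquad\frac{x_n-x_0}{\|x_n-x_0\|}\to v,\qquad\Delta\varphi(x_n)\in-C+o(\|x_n-x_0\|^k).\tag{6}$$

The unit vector $v$ lies in the contingent cone $T(S,x_0)$, the set of limits of sequences $(x_n-x_0)/t_n$ with $x_n\in S$ and $t_n\downarrow0$. The next result is Theorem 4.2 of KT, where we read $h^{-1}(K)$ as $S$.

**Theorem 4.2** (Sufficient condition) *Assume* (H), *with $X$ finite dimensional. Suppose that, for every unit vector $v\in T(S,x_0)$, $P\in\operatorname{cl}A_\varphi$ and $Q\in\widehat A_h$, some $(c^*,d^*)\in C^*\times K^*$ satisfies* (3) *and $\langle c^*,Pv\rangle+\langle d^*,Qv\rangle>0$. Then $x_0$ is a local firm solution of order 1.*

*Proof* Otherwise, take (6) with $k=1$, and put $t_n=\|x_n-x_0\|$. Propositions 3.1 and 3.2 give $P\in\operatorname{cl}A_\varphi$ and $Q\in\widehat A_h$ such that, along a subnet, $\Delta\varphi(x_n)/t_n\to Pv\in-C$ and $\Delta h(x_n)/s_n\to Qv$. Every $d^*\in K^*$ satisfying (3) has $\langle d^*,\Delta h(x_n)\rangle\le0$, so $\langle d^*,Qv\rangle\le0$. Also $\langle c^*,Pv\rangle\le0$ for all $c^*\in C^*$. This contradicts the hypothesis. □

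## 5 Second-order optimality conditions

Throughout this section, each $g_i$ is 2-calm, the maps $f_i,g_i,h$ have bounded second-order approximations, and $A_h,B_h$ are asymptotically p-compact. Put

$$F:=(\varphi,h),\qquad A:=A_\varphi\times A_h,\qquad B:=B_\varphi\times B_h.$$

For $\lambda=(c^*,d^*)$, let

$$V(\lambda):=\{v\in X\mid\langle\lambda,Rv\rangle=0\text{ for all }R\in A\}.$$

For $D\subseteq X$, consider sequences $x_0+t_nv+z_n\in D$ with $t_n\downarrow0$. The second-order contingent set $T^2(D,x_0,v)$ consists of the limits of $2z_n/t_n^2$. The asymptotic second-order cone $T''(D,x_0,v)$ consists of the limits of $2z_n/(t_nr_n)$, where $r_n\downarrow0$ and $t_n/r_n\to0$ (Penot 2000).

**Lemma 5.1** *Let $x_n=x_0+t_nv+z_n$ with $t_n\downarrow0$ and $z_n=o(t_n)$. There are $R\in\text{p-cl}\,A$, $M\in\text{p-cl}\,B$ and a subnet along which $\Delta F(x_n)/t_n\to Rv$. Moreover, if $v\in V(\lambda)$, the numbers $\ell_n:=\langle\lambda,\Delta F(x_n)\rangle$ satisfy, along this subnet,*

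(a) *$\ell_n/t_n^2\to\langle\lambda,M(v,v)\rangle$ if $V(\lambda)=X$;*

(b) *$2\ell_n/t_n^2\to\langle\lambda,Rw+2M(v,v)\rangle$ if $2z_n/t_n^2\to w$;*

(c) *$2\ell_n/(t_nr_n)\to\langle\lambda,Rw\rangle$ if $t_n/r_n\to0$ and $2z_n/(t_nr_n)\to w$.*

*Proof* By Proposition 3.2 and the boundedness of $B$,

$$\Delta F(x_n)=t_nR_nv+R_nz_n+t_n^2M_n(v,v)+o(t_n^2)$$

with $R_n\in A$ and $M_n\in B$. Pass to a subnet on which these bounded nets converge pointwise to $R$ and $M$. Division by $t_n$ gives the first limit. If $v\in V(\lambda)$, then $\lambda$ annihilates the first term, and in case (a) also the second. Division by the indicated factors gives the other limits. □

**Theorem 5.1** (Necessary condition) *Let $C$ be polyhedral, and let $E$ be a finite set of nonzero generators of $C^*$. Let $d^*\in K^*$ satisfy* (3), *and put $D:=\{x\in S\mid\langle d^*,h(x)\rangle=0\}$. Let $x_0$ be a local weak solution and $v\in T(D,x_0)$. In each case below, there are $c^*\in E$, $R\in\text{p-cl}\,A$ and $M\in\text{p-cl}\,B$ such that $\lambda=(c^*,d^*)$ satisfies $\langle\lambda,Rv\rangle\ge0$ and the stated implication:*

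(i) *$V(\lambda)=X$ implies $\langle\lambda,M(v,v)\rangle\ge0$;*

(ii) *for $w\in T^2(D,x_0,v)$ given in advance, $v\in V(\lambda)$ implies $\langle\lambda,Rw+2M(v,v)\rangle\ge0$;*

(iii) *for $w\in T''(D,x_0,v)$ given in advance, $v\in V(\lambda)$ implies $\langle\lambda,Rw\rangle\ge0$.*

*Proof* Take a sequence $x_n\in D$ from the definition of the relevant tangent set. For large $n$, $\Delta\varphi(x_n)\notin-\operatorname{int}C$. By separation, some element of $E$ is nonnegative at $\Delta\varphi(x_n)$. As $E$ is finite, one $c^*$ serves along a subsequence. Since $\langle d^*,\Delta h(x_n)\rangle=0$, we have $\ell_n\ge0$ there. Now apply Lemma 5.1. □

Part (i), with $A$ a singleton, gives Theorem 5.1 of KT. Parts (ii) and (iii) give their Theorem 5.3, in which the recession cone of the bounded set $B_\varphi$ is $\{0\}$.

Call a unit vector $v\in T(S,x_0)$ *critical* if $Pv\in-C$ and $Qv\in-\operatorname{cl}\operatorname{cone}(K+h(x_0))$ for some $(P,Q)\in\text{p-cl}\,A$.

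**Theorem 5.2** (Sufficient condition) *Let $X$ be a finite-dimensional Euclidean space, and let $\lambda=(c^*,d^*)\in C^*\times K^*$ satisfy* (3). *Then $x_0$ is a local firm solution of order 2 if every critical $v$ satisfies one of the following conditions:*

(i) *$V(\lambda)=X$, and $\langle\lambda,M(v,v)\rangle>0$ for all $M\in\text{p-cl}\,B$;*

(ii) *$v\in V(\lambda)$ and, for all $R\in\text{p-cl}\,A$ and $M\in\text{p-cl}\,B$,*

$$\begin{aligned}\langle\lambda,Rw+2M(v,v)\rangle&>0&&\text{for all }w\in T^2(S,x_0,v)\cap v^\perp,\\ \langle\lambda,Rw\rangle&>0&&\text{for all nonzero }w\in T''(S,x_0,v)\cap v^\perp.\end{aligned}$$

*Proof* Otherwise, take (6) with $k=2$. Write $x_n-x_0=t_nv+z_n$ with $z_n\perp v$. Then $t_n/\|x_n-x_0\|\to1$ and $z_n=o(t_n)$.

We use a known dichotomy (cf. Penot 2000; Jiménez and Novo 2004). Along a subsequence, either $2z_n/t_n^2\to w\in T^2(S,x_0,v)\cap v^\perp$, or $\|z_n\|/t_n^2\to\infty$ and $z_n/\|z_n\|\to w$. In the latter case, the choice $r_n=2\|z_n\|/t_n$ shows that the unit vector $w$ lies in $T''(S,x_0,v)\cap v^\perp$.

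Apply Lemma 5.1. Its first limit shows that $v$ is critical, by (6) and the inclusion $\Delta h(x_n)\in-(K+h(x_0))$. By (3), (6) and feasibility, $\ell_n\le o(t_n^2)$. So each applicable limit in (a)–(c) is nonpositive, and both (i) and (ii) fail for $v$. □

Condition (i) gives Theorem 5.2 of KT. Indeed, in that differentiable setting a critical $v$ satisfies $\langle c^*,\varphi'(x_0)v\rangle=\langle d^*,h'(x_0)v\rangle=0$, since both numbers are nonpositive and their sum is zero. Condition (ii) is the counterpart of their Theorem 5.4. The printed statement of that theorem uses its variables inconsistently, and we make no claim about its literal wording.

## 6 Conclusion

The first-order necessary condition of KT fails as printed, but unbounded approximations of the constraint map can still be used. Under the original hypotheses, the multiplier inequality holds with $Q\in\widehat A_h$, the set that KT already use in their sufficient condition. Complementary slackness follows under the semicontinuity condition (U). Both conclusions come from the single inequality (4), and Examples 4.1–4.3 show that none of the corrections can be left out.
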